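# Reliable Stopping of Blind Genetic Algorithms: Four Distinct Individuals Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eiben, Aarts and Van Hee gave conditions for their abstract genetic algorithm (AGA) to reach an optimum when it is run forever. We ask whether an AGA can also stop by itself, with an optimum in hand, when no bound on the size of the search space is known. We consider *blind* AGAs. These use the same rules in every generation and on every problem, and their only memory is a population list of bounded length. They draw children as uniformly random neighbours, and can only evaluate individuals and test them for equality.

For every δ > 0 we construct a blind AGA that keeps at most four distinct individuals between generations. On every finite search space reachable from the initial individual it stops almost surely, and it outputs an optimum with probability at least 1 − δ. We then prove that with three distinct individuals no positive success probability can be guaranteed. If selection must always keep a best individual, the threshold is exactly five.

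## INTRODUCTION

The AGA of Eiben, Aarts & Van Hee (1991) has four components: choice, production, selection, and an evaluation function that decides when to stop. Their convergence theorems concern the first three. We determine how far their Theorem 4, on quasi connected neighbourhood structures, can be strengthened from reaching an optimum to *stopping with* an optimum.

The stopping criteria of Aytug & Koehler (1996) and Greenhalgh & Marshall (2000) prescribe a number of generations, computed from the string length and the mutation probability. In the abstract setting there are no strings, and a homogeneous algorithm with a bounded population has no unbounded counter either. The optimum may lie behind a passage that is arbitrarily hard to find, so one might expect reliable stopping to be impossible.

The closest results we know concern the exploration of an anonymous graph of unknown order n.

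- On directed graphs, Fraigniaud & Ilcinkas (2004) stop with one pebble and a memory polynomial in n. Bender et al. (2002) obtain polynomial time with Θ(log log n) pebbles and growing memory.
- On undirected graphs, a deterministic agent with constant memory needs Θ(log log n) pebbles, see Disser, Hackfeld & Klimm (2019).
- No fixed deterministic jumping automaton decides directed reachability, see Cook & Rackoff (1980).
- The self-stopping random walk algorithms of Ben-Hamou, Oliveira & Peres (2018) may consult their whole history.

We show that, if a small error and a long running time are accepted, neither the control memory nor the number of stored individuals has to grow. This holds for directed neighbourhoods of arbitrary size. For blind AGAs we also find the exact number of individuals needed.

Several ingredients are borrowed. Freivalds (1981) showed that finite automata can exploit very unlikely events when time is unlimited. Each of our two sentinels behaves like the trap model of Bouchaud (1992), and we analyse them by the energy method for reversible chains, see Lyons & Peres (2016). The hard problems are variants of the combination lock of Moore (1956).

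## 1 THE BLIND GENETIC ALGORITHM

A *problem* consists of a finite set S of individuals, a nonempty neighbourhood N(s) ⊆ S for each s ∈ S, a function f : S → ℝ to be minimized, and an individual σ from which all of S can be reached by steps to neighbours. Such a structure is called *quasi connected*. It is *connective* if all of S can be reached from every individual.

A *population* is a nonempty list of individuals. The *profile* of a list records the value of f at each position, and which positions hold equal individuals. A *blind AGA* has the following form.

```
x := [σ]
WHILE NOT f_e(x) DO
  BEGIN
    choose a list of parent-lists, each a nonempty list of positions of x
    let each parent-list independently produce one child, uniformly
        distributed on the union of its members' neighbourhoods
    x' := x followed by the children
    select a nonempty list of positions of x'
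    x := the entries of x' at these positions
  END
Output x
```

The evaluation function $f_e$ and the distribution of the choice depend only on the profile of x. The distribution of the selection depends only on the choice made and on the profiles of x and x′. Selection may reorder and repeat entries. These rules are the same for all problems and all generations, and there is a constant ℓ that bounds the lengths of x and x′. The populations $X_0,X_1,\dots$ therefore form a homogeneous Markov chain.

The *width* of the algorithm is the largest number of distinct individuals in any $X_n$, over all problems. Thus width is counted after selection.

The algorithm is *terminating* if it stops with probability 1 on every problem. It is *δ-reliable* if it is terminating and, on every problem, its output contains an optimum with probability at least 1 − δ.

We take three more notions from Eiben, Aarts & Van Hee (1991), applied to the populations that can occur. The algorithm is

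- *conservative* if selection always keeps a best member of x′;
- *σ-preserving* if selection always keeps σ;
- *generous* if every member of x can be the sole parent of any of its neighbours, and every member of x′ can survive, each with positive probability.

**Example 1**

Simulated annealing at a fixed temperature, with uniform proposals, has blind choice, production and selection. So do bounded populations with uniform neighbour mutation and tournament, proportional or truncation selection, with or without removal of duplicates. Any finite control can be added without increasing the width: its state is stored as a number of additional copies of one individual. □

**Example 2**

No blind AGA is 0-reliable. A terminating algorithm has a stopping run on the problem S = N(σ) = {σ}. That run still has positive probability after σ has been given a better neighbour. □

## 2 RELIABLE STOPPING WITH FOUR INDIVIDUALS

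Fix ε ∈ (0,1). We use three procedures.

- *coin* is true with probability ε.
- *sample* sets z := σ. It then repeatedly returns z with probability 1/2, and otherwise replaces z by a random neighbour.
- *test*(s,k) calls *sample* k times and is true if all k results equal s.

Let p be the distribution of *sample*, and let $q=\min_s p(s)$. Then q > 0, |S| ≤ 1/q and p(σ) ≥ 1/2. Furthermore, for s ∈ S and A ⊆ S,

$$p(A)\ \ge\ \frac{p(s)}2\cdot\frac{|N(s)\cap A|}{|N(s)|}.\tag{1}$$

The algorithm keeps two *sentinels* u and v.

```
u := σ;  v := σ
REPEAT                                                {phase 1}
  do one of the following, each with probability 1/3:
    IF test(u,14) THEN u := sample
    IF test(v,14) THEN v := sample
    IF test(u,10) AND test(v,10) AND coin THEN end phase 1
UNTIL phase 1 has ended
v := σ
REPEAT                                                {phase 2}
  z := sample
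  IF f(z) < f(v) THEN v := z
UNTIL test(u,4) AND coin
```

One pass through either loop is a *round*. A rare sentinel is seldom replaced and makes the end of phase 1 unlikely, which gives the other sentinel time to become rarer still. Phase 2 then uses u as a timer. We first show that p has no large gaps, whatever the sizes of the neighbourhoods.

**Lemma 1**

Let q ≤ θ ≤ 1 and A(θ) = {s ∈ S | p(s) ≤ θ}. Then p(A(θ)) ≥ θ²/4.

**Proof**

This is clear if σ ∈ A(θ). Otherwise a path from σ to the nonempty set A(θ) contains an s ∉ A(θ) with a neighbour in A(θ). Fewer than 1/θ individuals lie outside A(θ). Hence the fraction of N(s) inside A(θ) is at least 1/(1 + 1/θ) ≥ θ/2. Since p(s) > θ, the claim follows from (1). □

The rounds of phase 1 form a Markov chain on S × S. Its transition matrix P is substochastic, the missing mass being the probability that the phase ends. Put

$$w(u,v)=3\,(p(u)p(v))^{-13},\qquad \kappa(u,v)=\varepsilon\,(p(u)p(v))^{-3}.$$

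A round in state y ends the phase with probability κ(y)/w(y). For u′ ≠ u we have

$$w(u,v)\,P\big((u,v),(u',v)\big)=p(u)\,p(u')\,p(v)^{-13},\tag{2}$$

and likewise in the second coordinate. So w(y)P(y,y′) is symmetric in y and y′. For F : S × S → ℝ define the energy

$$\mathcal E(F)=\frac12\sum_{y,y'}w(y)P(y,y')\big(F(y)-F(y')\big)^2+\sum_y\kappa(y)F(y)^2 .$$

Expanding the squares gives

$$\mathcal E(F)=\sum_y w(y)F(y)\,(F-PF)(y).\tag{3}$$

**Lemma 2**

For every F and all u, v ∈ S,

$$F(u,v)^2\le\Big(1200\,(p(u)p(v))^4+\frac{128\,q^6}{\varepsilon}\Big)\,\mathcal E(F).$$

**Proof**

For nonempty A, B ⊆ S let F(A,B) be the mean of F under p × p conditioned on A × B. Jensen's inequality and (2) give

$$\begin{aligned}\big(F(A,B)-F(A',B)\big)^2&\le\sum_{s\in A,\ s'\in A',\ t\in B}\frac{p(s)p(s')p(t)}{p(A)p(A')p(B)}\big(F(s,t)-F(s',t)\big)^2\\&\le\frac{2\max_{t\in B}p(t)^{14}}{p(A)p(A')p(B)}\ \mathcal E(F).\end{aligned}\tag{4}$$

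The same holds with the coordinates exchanged.

By symmetry assume θ := p(v) ≤ p(u). Let $\theta_i=2^{-i}\theta$, and let I ≥ 0 be the largest index with $\theta_I\ge q$. Define

$$A_{-1}=\{u\},\qquad A_0=\{v\},\qquad A_i=A(\theta_i)\ \ (1\le i\le I),\qquad A_{I+1}=A_I.$$

For 0 ≤ i ≤ I every member of $A_i$ has probability at most $\theta_i$. By Lemma 1, or directly for the singletons,

$$p(A_{i-1})\ge\theta_i^2/4,\qquad p(A_i)\ge\theta_i^2/4,\qquad p(A_{i+1})\ge\theta_i^2/16 .$$

We pass from $F(u,v)=F(A_{-1},A_0)$ to $F(A_I,A_I)$ in steps i = 0, …, I. Step i replaces the argument $A_{i-1}$ by $A_{i+1}$, while the other argument is $A_i$. By (4) the square of the change is at most $512\,\theta_i^8\,\mathcal E(F)$. Adding the absolute changes, we get

$$\big(F(u,v)-F(A_I,A_I)\big)^2\le512\,(16/15)^2\,\theta^8\,\mathcal E(F)\le600\,(p(u)p(v))^4\,\mathcal E(F).$$

Since $\theta_I<2q$, we have $\kappa\ge\varepsilon(2q)^{-6}$ on $A_I\times A_I$. Hence $F(A_I,A_I)^2\le64\,q^6\mathcal E(F)/\varepsilon$. The lemma follows from (a + b)² ≤ 2a² + 2b². □

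**Lemma 3**

The probability that phase 1 ends in the state (u,v) is at most

$$1200\,\varepsilon\,p(u)p(v)+128\,q^6\,(p(u)p(v))^{-3}.$$

**Proof**

Write y = (u,v). Let G(y′,y) be the expected number of rounds begun in y when the chain starts in y′. It is finite, because every round ends the phase with probability at least εq²⁰/3.

Take F = G(·,y)/w(y). Then F − PF equals 1/w(y) at y and vanishes elsewhere, so $\mathcal E(F)=F(y)>0$ by (3). Lemma 2 therefore gives

$$F(y)\le1200\,(p(u)p(v))^4+128\,q^6/\varepsilon .$$

By the Markov property G((σ,σ),y) ≤ G(y,y). So the required probability is

$$G((\sigma,\sigma),y)\,\kappa(y)/w(y)\le\kappa(y)F(y),$$

which gives the stated bound. □

**Theorem 1**

For every δ ∈ (0,1) there exist

a) a δ-reliable blind AGA of width at most 4, and

b) a conservative δ-reliable blind AGA of width at most 5.

Both are generous and σ-preserving, and their length bound ℓ does not depend on δ. On every problem they stop after $O(\delta^{-1}q^{-20})$ generations in expectation, and with probability at least 1 − δ they have by then evaluated all of S.

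**Proof**

Take ε = δ/1328.

*Termination.* Each round ends its phase with probability at least εq²⁰/3 and calls *sample* at most 20 times. The expected number of calls is therefore $O(\delta^{-1}q^{-20})$.

*Error.* Given u, each round of phase 2 is the last with probability a = εp(u)⁴, independently of the samples that are compared with v. A fixed individual t is missing from these samples with probability at most

$$\sum_{k\ge1}a\,(1-p(t))^k\le a/q .$$

So some individual is missing with probability at most min{1, εp(u)⁴q⁻²}. We multiply the first term of Lemma 3 by 1 and the second by εp(u)⁴q⁻², and sum over u and v. The overall probability of missing an individual is then at most

$$1200\,\varepsilon+128\,\varepsilon\,q^4\sum_u p(u)\sum_v p(v)^{-3}\ \le\ 1200\,\varepsilon+128\,\varepsilon\,q\,|S|\ \le\ \delta .$$

If no individual is missed, the final v is an optimum.

*Realization as a blind AGA.* The population is [σ,u,v,z,σ,…,σ]. The number of trailing copies of σ encodes the position in the program, the progress of *test*, and a flag *void*. The number of these control states is an absolute constant, and $f_e$ recognizes the final one. The initial population is treated as a void first call of *sample* with u = v = σ.

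In every generation each entry produces one child. With probability 1/4, selection replaces z by a uniformly chosen entry of x′ and declares the current call void. This makes the algorithm generous. Otherwise selection acts as follows.

- A void call is restarted with z := σ, and the flag is cleared.
- In a call that is not void, z is replaced by its child with probability 2/3 and returned with probability 1/3.

On a return, selection executes the program up to the start of the next call, or to its end. This needs only the profile.

An attempt at a call returns after exactly k neighbour steps with probability $2^{-k}/4$, independently of the individuals visited. Given that it returns, this probability is $2^{-k-1}$. So completed calls are independent, have distribution p, and take O(1) generations in expectation. This proves (a).

For (b), add one entry that is set to a best member of x′ in every generation. □

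The algorithm in (b) has all the properties that Eiben, Aarts & Van Hee require in their Theorem 4.

**Example 3**

Let $S=\{0,1\}^k$, with single bit flips as neighbours. An individual at distance d from σ has probability at least $2^{-d-1}d!/k^d\ge(2e)^{-k}/2$. So the algorithm stops in expected time polynomial in |S|, without being told k. On general structures 1/q can be exponential in |S| or larger, and we make no claim of efficiency. □

**Example 4**

The program only moves z along an edge, copies one of σ, u, v, z to another, and compares them. Taking f constant, it is a probabilistic jumping automaton with finitely many states and four pebbles. On every finite directed graph of a fixed positive out-degree without parallel edges it halts almost surely. With probability at least 1 − δ it has then visited every vertex reachable from its start. □

## 3 THE LOWER BOUND

Besides σ and, in the conservative case, a best individual, the algorithms above store three individuals. We now show that two are not enough, however long the lists are and however many children are produced within the bound ℓ.

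Throughout this section we fix a terminating blind AGA that either has width at most 3, or is conservative and has width at most 4. It need not be generous or σ-preserving.

We first run it on an infinite structure $S_\infty$. This consists of σ and R disjoint *branches*. Branch c has a *pool* $K^c$ of ℓ individuals and a *ray* $g^c_1,g^c_2,\dots$, where $g^c_k$ has *level* k. We put

$$N(\sigma)=\{g^1_1,\dots,g^R_1\},\qquad N(g^c_k)=K^c\cup\{g^c_{k+1}\},\qquad N(s)=K^c\quad(s\in K^c).$$

Individuals of level 1 have f = 1, and all others have f = 2. Deleting the levels above L gives a finite problem $S_L$. Every finite history on $S_\infty$ is also possible on $S_L$ for large L, so the assumptions on width and conservativeness remain valid on $S_\infty$.

A population is *active* if it contains σ and $f_e$ is false on it. Let T be the first n for which $X_n$ is not active, and put $h(x)=\mathbb P_x[T<\infty]$. A *run* is a sequence of populations in which every step starts from an active population and has positive probability. A population is *reachable* if it ends a run that starts at [σ].

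**Lemma 4**

On $S_\infty$ the following hold.

a) An active reachable population contains at most two distinct ray individuals of level at least 2.

b) h(x) > 0 for every reachable x.

c) There is a ρ > 0 such that every positive transition probability is at least ρ.

**Proof**

a) For width at most 3 this holds because σ is present. In the conservative case, suppose an individual of level at least 2 is present. Then one of level 1 was born earlier. Level 1 is the set of minima of f, so some individual of level 1 has been kept ever since. Together with σ it takes two of the four places.

b) The run leading to x is possible on some $S_L$. The algorithm terminates there, so on $S_L$ some run leads from x to a population that is not active. Every child that is possible in $S_L$ is possible in $S_\infty$, so this is also a run on $S_\infty$.

c) Only finitely many profiles, choices and selections occur, and the neighbourhoods have bounded size. □

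The algorithm could still escape along a ray, with h tending to 0. The next lemma excludes this. The idea is that a stored ray individual can be born again only if its predecessor is present. These two then fill both available places, so nothing further ahead is stored. Without such a rebirth, the same observations could have been made inside the pool.

**Lemma 5**

Every infinite run $x_0=[\sigma],x_1,x_2,\dots$ satisfies $\limsup_n h(x_n)>0$.

**Proof**

At most four individuals belong to $x_n$ for all large n. Choose m ≥ 2 such that none of them has level above m. Call the ray individuals of level above m *high*, and let C be the finite set of all individuals that are not high.

Call a time n *guarded* if there are a high $g^c_k$ and a time n′ > n such that

$$g^c_k\text{ belongs to each of }x_n,\dots,x_{n'},\qquad\text{and}\qquad g^c_{k-1}\in x_{n'}.$$

*Case 1: all times from some $n_0$ on are guarded.*

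Applying the definition repeatedly, we obtain times $n_0<n_1<\cdots$ and levels $k_1,k_2,\dots$, where $n_{j+1}$ and $k_{j+1}$ witness that $n_j$ is guarded. For j ≥ 1 the population $x_{n_j}$ contains individuals of levels $k_j$ and $k_j-1\ge2$. By Lemma 4(a) it contains no individual of level above $k_j$.

The witness of level $k_{j+1}$ belongs to $x_{n_j}$, so $k_{j+1}\le k_j$. Hence all $x_{n_j}$ with j ≥ 1 are lists over the finite set $S_{k_1}$. One of these lists occurs infinitely often, and Lemma 4(b) gives the claim.

*Case 2: infinitely many times are not guarded.*

Let n be such a time. We bound $h(x_n)$ from below, independently of n. By the choice of m there is an $n^*\ge n$ such that every high member of $x_n$ is absent from at least one of $x_n,\dots,x_{n^*}$. For $n\le i<n^*$ fix a choice, children and a selection of positive probability that lead from $x_i$, through an extended population $x_i'$, to $x_{i+1}$.

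For $n\le i\le n^*$ we construct an injective map $\psi_i$ on the individuals of $x_i$ with two properties.

1) $\psi_i(s)=s$ if s = σ, or s is a ray individual of level at most m, or s is high and belongs to each of $x_n,\dots,x_i$.
2) Every other s is mapped into the pool of its own branch.

Let $\psi_n$ be the identity. Given $\psi_i$, extend it to the individuals of $x_i'$ that are not in $x_i$. Those listed in (1) are mapped to themselves. The others are mapped to distinct unused members of their own pools. There is room, because a pool has ℓ members and $x_i'$ has length at most ℓ. Let $\psi_{i+1}$ be the restriction of this extension to $x_{i+1}$. It again has properties (1) and (2).

These maps fix σ and preserve branches, equality and the values of f. In particular they preserve profiles and activity.

We check that they also preserve births. Let the child t be a neighbour of the parent $s\in x_i$. We claim $\psi_i(t)\in N(\psi_i(s))$.

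- Suppose $\psi_i(t)$ lies in a pool $K^c$. Then t is in branch c and is not of level 1. So s and $\psi_i(s)$ lie in branch c, all of whose members have $K^c$ in their neighbourhood.
- Suppose t is a ray individual of level at most m. Then s is σ or the predecessor of t, and both s and t are fixed.
- Suppose t is high and belongs to each of $x_n,\dots,x_i$. Then s is its predecessor. Since n is not guarded, i = n, and again both are fixed.

Consequently the same choices and selections make

$$x_n=\psi_n(x_n),\ \psi_{n+1}(x_{n+1}),\ \dots,\ \psi_{n^*}(x_{n^*})$$

a run. It ends in a reachable list over C. It uses only C and the at most two high members of $x_n$, so it visits at most $Q=(|C|+3)^\ell$ different populations. After deleting loops it has at most Q steps. Lemma 4(b) and (c) now give

$$h(x_n)\ \ge\ \rho^{Q}\,\min\{h(y)\mid y\text{ is a reachable list over }C\}\ >\ 0 .$$

This bound does not depend on n. □

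**Theorem 2**

Let a terminating blind AGA have width at most 3, or be conservative and have width at most 4. Then for every η > 0 there is a problem on which its output contains an optimum with probability at most η. If the algorithm is σ-preserving, the problem can be taken connective.

**Proof**

Choose R ≥ 8/η and run the algorithm on $S_\infty$. By Lévy's zero–one law, $\mathbb P[T<\infty\mid X_0,\dots,X_n]$ converges almost surely to the indicator of {T < ∞}. Hence $h(X_n)\to0$ almost surely on {T = ∞}. By Lemma 5 this event has probability 0. So we can choose L ≥ 2 with ℙ[T ≥ L] ≤ η/2.

For c = 1, …, R let $\Pi_c$ be the problem $S_L$ with $f(g^c_L)$ changed to 0. Its only optimum is $g^c_L$. No individual of level L is born in the first L − 1 generations. Up to that time the evolution therefore has the same distribution on every $\Pi_c$ as on $S_\infty$.

If T < L, then at time T the algorithm either stops without the optimum or has lost σ. Since σ is nobody's neighbour, in the second case the search is confined to the at most four branches that meet $X_T$. The success probability, averaged over c, is thus at most η/2 + 4/R ≤ η. Some $\Pi_c$ is as required.

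For a σ-preserving algorithm take R = 1 and add σ to the neighbourhood of every pool member. Then each $S_L$ is connective. Lemma 4 is unchanged. Lemma 5 has one more kind of birth to check, that of σ from a pool member. It is preserved because $\psi_i$ fixes σ and maps pool members to pool members. Now T is the time at which the algorithm stops, so the success probability is at most ℙ[T ≥ L], which is below η for large L. □

**Corollary**

For every δ ∈ (0,1), the least width of a δ-reliable blind AGA is 4, and the least width of a conservative one is 5. □

Theorem 2 needs the assumption that the rules do not depend on the generation number, as the following example shows.

**Example 5** Stopping with a clock

Keep σ, a best individual so far, the variable z, and one sentinel u, initially σ. This is conservative and has width at most 4. Consider a round that begins in generation n ≥ 1. If u = σ, it first stops the algorithm with probability ε/n. It then executes

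```
IF test(u,3) THEN u := sample
```

For the analysis let the process continue after it is told to stop. The rounds that begin with u = σ recur with finite mean gaps. So the sum of ε/n over these rounds diverges almost surely, and the algorithm terminates.

Let $V_k$ count those of the first k rounds that begin with u = σ before an optimum has been born. We claim $\mathbb E V_k\le128\,k^{2/3}$. This is trivial for k ≤ 8. For k > 8 put $\theta=k^{-1/3}<1/2$, so that σ ∉ A(θ).

- If θ < q, every round finds an optimum with probability above θ. Hence $\mathbb EV_k\le k^{1/3}$.
- If θ ≥ q, then by Lemma 1 a round with u = σ moves u into A(θ) with probability at least θ²/32. The sentinel then stays there for k rounds with probability at least $(1-1/k)^k\ge1/4$. Hence $\mathbb EV_k\le128/\theta^2$.

Round j begins in generation j or later. The probability of stopping without an optimum is therefore at most

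$$\sum_{i\ge0}\varepsilon\,2^{-i}\,\mathbb EV_{2^{i+1}}=O(\varepsilon),$$

uniformly over all problems. So with a clock, a conservative algorithm of width 4 can be δ-reliable for any δ > 0. □

## SUMMARY

We studied the stopping component of the abstract genetic algorithm. Theorem 1 shows that a single homogeneous, generous, conservative and σ-preserving algorithm stops with an optimum, with any prescribed confidence below 1, on all finite quasi connected problems started at σ. Theorem 2 shows that among blind AGAs its five distinct individuals are the fewest possible, and that the minimum is four when conservativeness is dropped.

The lower bound uses neighbourhoods whose size depends on the algorithm, and children that are drawn at random. We have not determined the thresholds for a fixed neighbourhood size, for algorithms that can address neighbours by number, or for algorithms that may discard σ and need only work on connective problems.

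## LITERATURE

Aytug, H. and Koehler, G.J. (1996), Stopping Criteria for Finite Length Genetic Algorithms, INFORMS Journal on Computing 8, 183–191.

Bender, M.A., Fernández, A., Ron, D., Sahai, A. and Vadhan, S. (2002), The Power of a Pebble: Exploring and Mapping Directed Graphs, Information and Computation 176, 1–21.

Ben-Hamou, A., Oliveira, R.I. and Peres, Y. (2018), Estimating Graph Parameters with Random Walks, arXiv:1709.00869.

Bouchaud, J.-P. (1992), Weak Ergodicity Breaking and Aging in Disordered Systems, Journal de Physique I 2, 1705–1713.

Cook, S.A. and Rackoff, C.W. (1980), Space Lower Bounds for Maze Threadability on Restricted Machines, SIAM Journal on Computing 9, 636–652.

Disser, Y., Hackfeld, J. and Klimm, M. (2019), Tight Bounds for Undirected Graph Exploration with Pebbles and Multiple Agents, Journal of the ACM 66; arXiv:1805.03476.

Eiben, A.E., Aarts, E.H.L. and Van Hee, K.M. (1991), Global Convergence of Genetic Algorithms: a Markov Chain Analysis, in Parallel Problem Solving from Nature, LNCS 496, Springer.

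Fraigniaud, P. and Ilcinkas, D. (2004), Digraphs Exploration with Little Memory, in STACS 2004, LNCS 2996, Springer.

Freivalds, R. (1981), Probabilistic Two-Way Machines, in Mathematical Foundations of Computer Science, LNCS 118, Springer.

Greenhalgh, D. and Marshall, S. (2000), Convergence Criteria for Genetic Algorithms, SIAM Journal on Computing 30, 269–282.

Lyons, R. and Peres, Y. (2016), Probability on Trees and Networks, Cambridge University Press.

Moore, E.F. (1956), Gedanken-Experiments on Sequential Machines, in Automata Studies, Princeton University Press.
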